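# An Elementary Proof of the Power Law for Spike Flow Graphs with Dilute or Seeded Initial Charge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piękniewski and Schreiber argued that the graph of charge transfers in their network of $N$ neurons, with Gaussian weights and unbounded capacities, is scale-free with exponent $\gamma=2$. They pass heuristically to a winner-take-all dynamics and then use the theory of records. We give a short proof for the network itself, using only Gaussian and binomial tail bounds and detailed balance. We assume that the total charge $n$ is $O(N)$, no neuron starts with more than $N^{0.98}$ units, the temperature is fixed, and the run lasts between $N^4$ and $\exp(N^{1/6})$ steps. If $n/N$ is below a small constant, or if the best neurons are suitably seeded with $o(N)$ units, then with high probability the $j$-th best neuron has in-degree within $N^{0.99}$ of $n/j$, for every $j$. For $n$ proportional to $N$ this gives the power law for degrees $N^{0.99}\ll x\ll N$. When all neurons start with the same positive charge, we obtain the result only under an unproved hypothesis on how quickly most neurons empty.

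*Key words:* scale-free graph, spike flow model, winner-take-all dynamics, detailed balance

## 1. Introduction

Power laws for vertex degrees occur in many networks and are commonly explained by growth with preferential attachment, see (Albert and Barabási, 2002). A different mechanism was proposed in (Piękniewski and Schreiber, 2008). There a fixed population of neurons exchanges units of charge under a Metropolis dynamics, and the *spike flow graph* records the transfers. Theorem 1 of that paper asserts that, for unbounded capacities, this graph is scale-free with exponent 2. A geometric extension of the model appears in (Piersa et al., 2010).

The original argument has two parts. The first uses extreme value theory and a heuristic account of the competition for charge to replace the network by a *winner-take-all* dynamics, in which each unit jumps to a uniformly chosen better neuron. The second uses a continuous approximation and a Poisson process of records to show that a unit visits the $j$-th best neuron with probability about $1/j$.

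The second part is well understood. The probability $1/j$ is classical for records (Rényi, 1962), and (Corominas-Murtra et al., 2015) derive it for this very chain by a short induction. We use the standard first-entrance argument and claim no novelty for it. The difficulty lies in the first part. The later paper (Schreiber, 2008) calls the original analysis semi-rigorous and takes a winner-take-all dynamics as its definition. We know of no complete proof for the network itself.

In this paper we replace the first part by a count. Call a transfer *steep* if it lowers the energy by at least $\sqrt N$. The energy range leaves room for only $O(N\log N)$ steep transfers. Under our assumptions, many steep transfers are available until all the charge sits on the best $N^{1/8}$ neurons. Hence this happens before any neuron has received many spikes, and afterwards the winner-take-all rule holds exactly. No limit theorem for extremes or records is needed. The ranking by support and the winner-take-all picture are due to Piękniewski and Schreiber. Thermal noise is handled by the path reversal identity familiar from (Crooks, 1998).

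The original theorem does not specify the initial state, the length of the run or the range of degrees, and our result falls short of its widest reading. We treat total charge of order $N$, degrees $N^{0.99}\ll x\ll N$, and the runs described in (2) below. The proof is unconditional for dilute charge, and for any bounded density if the best neurons are seeded. For the start used in the original simulations, with equal charge on all neurons, it is conditional on hypothesis (c) below, which we have not proved.

Section 2 gives the model and the assumptions. Section 3 proves the reduction to winner-take-all dynamics, and Section 4 derives the power law. Section 5 describes what remains open.

## 2. Basic model

Let $w_{ij}=w_{ji}$, $1\le i<j\le N$, be independent standard Gaussian weights, and put $w_{ii}=0$. A configuration $\bar\sigma$ is a vector of $N$ nonnegative integers with sum $n\ge1$. Its energy is

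$$\mathcal H(\bar\sigma)=\sum_{i<j}w_{ij}|\sigma_i-\sigma_j|. \tag{1}$$

Neuron $i$ is *charged* if $\sigma_i>0$. We write $m$ for the number of charged neurons and put $\rho=m/N$.

Each step proposes a uniformly random ordered pair $(i,j)$ of distinct neurons, the source and the target. If the source is charged, one unit moves from $i$ to $j$ with probability $\min(1,e^{-\beta\Delta_{ij}})$, where $\Delta_{ij}$ is the resulting change of energy. For $\beta=\infty$ the unit moves exactly when $\Delta_{ij}\le0$. The spike flow graph has one edge $i\to j$ for each such transfer in the first $T$ steps. Thus the in-degree $d_{\rm in}(j)$ is the number of units received by $j$.

The *support* of neuron $i$ is $S_i=-\sum_l w_{il}$. We relabel the neurons so that $S_1>S_2>\dots>S_N$, and set

$$k=\lceil N^{0.02}\rceil,\qquad K=\lceil N^{1/8}\rceil .$$

No exponent in this paper has been optimized.

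Fix $A\ge1$ and $\beta\in(0,\infty]$. Throughout, $N$ is large, and *whp* means with probability tending to 1 as $N\to\infty$. The initial configuration $\bar\sigma^0$ may depend on the weights. We assume

$$n\le AN,\qquad \max_i\sigma_i^0\le N^{0.98},\qquad N^4\le T\le \exp(N^{1/6}). \tag{2}$$

Some restrictions of this kind are needed. The charge must not all start at neuron 1, and for finite $\beta$ thermal noise makes every degree diverge as $T\to\infty$ with $N$ fixed.

We also assume one of the following, where $\alpha=\alpha(A)>0$ is a small constant chosen in Section 3.

- **(a)** *Dilute start:* $n\le\alpha N$.
- **(b)** *Seeded start:* $\sigma^0_j\ge N^{0.95}$ for all $j\le k$.
- **(c)** *Fast thinning:* whp at most $N^{1.98}$ of the $T$ steps start from a configuration with $m>\alpha N$.

Since $m\le n$, (a) is a special case of (c). It covers uniformly random placement of the units at small density. Condition (b) involves only $O(N^{0.97})$ units. It is a quantitative form of a premise of the original argument, namely that highly supported neurons have acquired a large charge.

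We use the Chernoff bounds in the following form. Suppose that each of $M$ successive trials succeeds with conditional probability at least $p$, given the past. Then there are more than $Mp/2$ successes, except with probability $e^{-Mp/8}$. If the conditional probabilities are at most $p$, there are fewer than $2Mp$ successes, except with probability $e^{-Mp/3}$. Our trials will often be the first $M$ steps of a specified kind, completed by artificial trials if there are fewer than $M$ such steps.

## 3. Winner-take-all dynamics and the frozen state

**Energy increments.** Since $|x-y|=x+y-2\min(x,y)$,

$$\mathcal H(\bar\sigma)=-\sum_i S_i\sigma_i-2\sum_{i<j}w_{ij}\min(\sigma_i,\sigma_j).$$

Removing a unit from a charged neuron $i$ and then adding it to $j$ therefore gives

$$\Delta_{ij}=(S_i+e_i^-)-(S_j+e_j^+)+2w_{ij}\mathbf 1\{\sigma_i=\sigma_j+1\}, \tag{3}$$

where

$$e_i^-=2\sum_{l:\,\sigma_l\ge\sigma_i}w_{il},\qquad e_j^+=2\sum_{l:\,\sigma_l>\sigma_j}w_{jl}.$$

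For uncharged $i$ we set $e_i^-=0$, so all these sums run over charged neurons only. Call neuron $j$ *regular* in $\bar\sigma$ if $|e_j^-|,|e_j^+|\le C\sqrt N$, with $C=C(A)$ chosen below.

**Three properties of the weights.** Whp the following hold.

- **(W1)** All $|w_{ij}|\le\log N$, and $|\mathcal H(\bar\sigma)|\le n\sqrt N\log N$ for every $\bar\sigma$.
- **(W2)** $|S_r-\sqrt{2N\log(N/r)}|\le4\sqrt N$ for $k\le r\le N/4$, and $S_r-S_{r+1}\ge N^{1/5}$ for $r\le K$.
- **(W3)** Every configuration has fewer than $m\sqrt\rho/4$ irregular neurons. In particular it has none if $m\le N^{1/3}$.

*Proof of (W1).* The first claim is a union bound. For a set $B$ of $b\ge1$ neurons, the cut $\sum_{i\in B,\,l\notin B}w_{il}$ has variance at most $bN$. Its modulus exceeds $b\sqrt N\log N$ with probability at most $2e^{-b(\log N)^2/2}$. There are at most $N^b$ such sets, so whp this happens for no $B$. Finally, (1) is the sum of the cuts of the sets $\{i:\sigma_i\ge h\}$, $h\ge1$, whose sizes add up to $n$.

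*Proof of (W2).* Before relabeling, the supports have variance $N-1$ and covariance 1. They therefore have the joint law of $\sqrt{N-2}\,Z_i+Z_0$, with $Z_0,\dots,Z_N$ independent standard Gaussians. Let $\varphi$ be the standard Gaussian density and put $t=\sqrt{2\log(N/r)}$. Then

$$\mathbb P(Z_1>t)\le \frac r{2N},\qquad \mathbb P(Z_1>t-3)\ge\frac{2r}N .$$

For the second bound, the probability is at least $1/2$ if $t\le3$, and at least $\varphi(t-2)$ otherwise. By Chernoff, the $r$-th largest of $Z_1,\dots,Z_N$ lies in $[t-3,t]$, except with probability $2e^{-r/6}$. Summing over $r\ge k$ and using that $|Z_0|\le\log N$ whp gives the first claim.

Now take $r=K+1$, so that $\varphi(t-3)=N^{-7/8+o(1)}$. The expected number of pairs $Z_i,Z_l$ above $t-3$ and within $2N^{-0.3}$ of each other is at most $4N^{1.7}\varphi(t-3)^2=o(1)$. This gives the second claim.

*Proof of (W3).* Fix $m$ and put $r=\lceil m\sqrt\rho/4\rceil$. If $r$ neurons are irregular, then some sum of $r$ terms $\pm e_j^{\pm}$, with distinct $j$, exceeds $Cr\sqrt N$. For a fixed configuration and fixed neurons, signs and superscripts, this sum consists of at most $rm$ terms $\pm2w_{jl}$, and each weight occurs at most twice. Its variance is thus at most $8rm$, and the probability in question is at most $e^{-C^2r/(16\rho)}$.

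The number of choices is at most

$$\binom Nm\binom nm\binom Nr4^r\le\Big(\frac{e^2A}{\rho^2}\Big)^{4r/\sqrt\rho}\Big(\frac{16e}{\rho^{3/2}}\Big)^r\le e^{C_1r/\rho},$$

where $C_1$ depends only on $A$. Take $C^2=16(C_1+1)$. Since $r/\rho\ge\sqrt N/4$, the failure probability summed over $m$ is at most $Ne^{-\sqrt N/4}$. $\square$

From now on the weights satisfy (W1)–(W3). All further estimates are uniform in such weights.

**Many steep transfers are available.** A transfer is *steep* if $\Delta_{ij}\le-\sqrt N$. Such a transfer is accepted whenever it is proposed. Call ranks $k\le p\le q\le N/4$ *separated* if

$$\sqrt{2\log(N/p)}-\sqrt{2\log(N/q)}\ge 2C+10 .$$

Then $S_p-S_q\ge(2C+2)\sqrt N$ by (W2). So (3) gives, for regular neurons $j\le p$ and $i\ge q$,

$$\Delta_{ij}\le-\sqrt N\ \text{ if $i$ is charged},\qquad \Delta_{ji}\ge\sqrt N\ \text{ if $j$ is charged}. \tag{4}$$

Call a configuration *confined* if all its charge is on $\{1,\dots,K\}$, and *open* if it admits at least $mk/4$ steep transfers. We claim that

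$$\text{every configuration with } m\le\alpha N \text{ is confined or open.} \tag{5}$$

Suppose first that $m\le N^{0.04}$ and some neuron $i>K$ is charged. All neurons are regular, and the ranks $\lceil N^{0.1}\rceil$ and $K$ are separated. By (4), there are at least $N^{0.1}\ge mk$ steep transfers out of $i$.

Suppose next that $N^{0.04}<m\le\alpha N$. Take $p=k+\lfloor m\sqrt\rho\rfloor$ and $q=\lceil m/2\rceil$. Since $\rho>N^{-0.96}$, we have $p/N\le3\rho^{1.02}$, while $q/N\ge\rho/2$. These ranks are therefore separated once $\rho$ is below a constant depending only on $C$, and this is our choice of $\alpha$. By (W3), at least $k$ neurons $j\le p$ are regular, and at least $m/4$ neurons $i\ge q$ are charged and regular. Now (4) proves (5).

**Few steep transfers occur.** Put $L=\lceil3AN\log N\rceil$. We claim that

$$\text{whp fewer than $L$ of the $T$ steps are steep transfers.} \tag{6}$$

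By (W1), any two energies differ by at most $\frac23L\sqrt N$. This proves (6) for $\beta=\infty$.

For finite $\beta$, detailed balance shows that the probability of a path, given its starting point, is at most $e^{2\beta L\sqrt N/3}$ times that of the reversed path. Reversal turns $L$ steep transfers into $L$ steps that each raise the energy by at least $\sqrt N$. From any starting point, the probability of $L$ such steps is at most $T^Le^{-\beta L\sqrt N}$. The reversed path has at most $N^n\le e^L$ possible starting points. Hence (6) fails with probability at most

$$\big(eT\,e^{-\beta\sqrt N/3}\big)^L=o(1).$$

**The transient contributes little.** Let $\tau$ be the first time at which the configuration is confined. Call the first $\min(\tau,T)$ steps *early*, and call a step *live* if its proposed source is charged. Under (a) or (c), statement (5) implies that

$$\text{whp at most $N^{1.98}$ early steps start from a configuration that is not open.} \tag{7}$$

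We verify (7) under (b) at the end of this section.

A live step from an open configuration is a steep transfer with conditional probability at least $k/(4N)$. Put

$$M=\lceil8NL/k\rceil=O(N^{1.98}\log N).$$

By Chernoff and (6), whp there are fewer than $M$ such steps. Since $M\ge N^{1.98}$, (7) shows that whp fewer than $2M$ early steps are live.

Every step is live with conditional probability at least $1/N$, so whp the first $4NM\le N^3$ steps include more than $2M$ live ones. Also, a live step has a prescribed target with conditional probability at most $1/(N-1)$. So whp no neuron is the target of more than $5M/N$ of the first $2M$ live steps. Writing $E$ for the largest number of units that any neuron receives in early steps, we obtain whp

$$\tau\le N^3,\qquad E\le 5M/N=O(N^{0.98}\log N). \tag{8}$$

**After the transient.** In a confined configuration, (3) and (W1) give

$$|\Delta_{ij}-(S_i-S_j)|\le(4K+2)\log N\le\tfrac12N^{1/5}.$$

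By (W2), a proposal from a charged $i$ to $j<i$ is always accepted, and one to $j>i$ is accepted with probability at most $e^{-\beta N^{1/5}/2}$. By (2), whp no proposal of the latter kind is accepted between $\tau$ and $T$. Thus whp the network coincides on this interval with the *winner-take-all chain* driven by the same proposals, which moves a unit exactly when the source is charged and $j<i$.

This chain makes at most $nK$ transfers. Until all the charge is on neuron 1, each step is a transfer with probability at least $N^{-2}$. By Chernoff and (8), whp the chain freezes by time $N^3+2nKN^2<T$.

**The seeded start.** It remains to check (7) under (b). This paragraph is not needed for (a) or (c). Consider the early steps up to the first time that some neuron $j\le k$ holds fewer than $N^{0.9}$ units. At these steps the sums $e_j^\pm$, $j\le k$, have at most $AN^{0.1}$ terms, so neurons $1,\dots,k$ are regular. We apply (4) with $p=k$ and $q=\lceil N^{0.03}\rceil$. Fix $j\le k$.

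If $m>N^{0.04}$, at least $m-q-m/4\ge2m/3$ neurons $i\ge q$ are charged and regular. The configuration is therefore open, and

$$\mathbb P(j\text{ gains a unit})\ge\frac{2m/3}{N(N-1)},\qquad 
\mathbb P(j\text{ loses a unit})\le\frac{q+m/4+Ne^{-\beta\sqrt N}}{N(N-1)}\le\frac{m/3}{N(N-1)}.$$

If $X$ is the net loss of $j$ over such steps, then $2^X$ is a supermartingale. So $X$ ever reaches $\sqrt N$ with probability at most $2^{-\sqrt N}$.

If $m\le N^{0.04}$, the proof of (5) shows that the configuration is open and that the step is a steep transfer with probability at least $N^{-1.9}$. By Chernoff and (6), whp there are at most $\lceil2LN^{1.9}\rceil$ such steps. At each of them all neurons are regular, so $j$ loses a unit with probability at most $2N^{-1.97}$. By Chernoff, whp every $j\le k$ loses $O(N^{0.93}\log N)$ units in this way.

Both losses are $o(N^{0.95})$. Hence whp no neuron $j\le k$ falls below $N^{0.9}$ during the early steps, and all early steps start from open configurations. This proves (7).

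## 4. Power law for the in-degrees

Condition on the history up to $\tau$ and run the winner-take-all chain until it freezes. Fix $j$, and let $n_j$ be the charge outside $\{1,\dots,j\}$ at time $\tau$.

Charge never leaves $\{1,\dots,j\}$, so exactly $n_j$ transfers enter this set. A charged source outside it accepts all $j$ targets inside it, so the targets of these transfers are independent and uniform. Neuron $j$ receives charge in no other way. Therefore the number $D_j$ of units it receives after $\tau$ is binomial with parameters $n_j$ and $1/j$.

A binomial variable with at most $n$ trials deviates from its mean by more than $u$ with probability at most $2e^{-2u^2/n}$ (Hoeffding, 1963). Hence whp

$$|D_j-n_j/j|\le N^{2/3}\quad\text{for all }j.$$

At time $\tau$ no neuron holds more than $N^{0.98}+E$ units, so $0\le n-n_j\le j(N^{0.98}+E)$. By Section 3, whp $0\le d_{\rm in}(j)-D_j\le E$ for all $j$. Together with (8), this gives whp

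$$\max_{j\le N}\Big|d_{\rm in}(j)-\frac nj\Big|\le 2E+N^{0.98}+N^{2/3}\le N^{0.99}. \tag{9}$$

On this event, for every $x\ge2N^{0.99}$, the number of in-degrees above $x$ lies between $n/(x+N^{0.99})-1$ and $n/(x-N^{0.99})$. Thus

$$|\{j: d_{\rm in}(j)>x\}|=\frac nx+O\Big(1+\frac{nN^{0.99}}{x^2}\Big). \tag{10}$$

Subtracting (10) at $x+y$ from (10) at $x$ counts the degrees in an interval. This completes the proof of the following result.

**Theorem 1.** *For every $A\ge1$ there is $\alpha>0$ with the following property. Consider the spike flow model with unbounded capacities and fixed $\beta\in(0,\infty]$. Assume (2) and one of (a), (b), (c). Then whp all the charge is on the neuron of highest support at time $T$, and for every $j$ the neuron of $j$-th highest support has in-degree within $N^{0.99}$ of $n/j$.*

*If moreover $n/N$ is bounded away from zero, then the spike flow graph is scale-free with exponent $\gamma=2$ in the range $N^{0.99}\ll x\ll N$. That is, whp*

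$$|\{j: d_{\rm in}(j)>x\}|=(1+o(1))\,\frac nx,$$

*and, for interval lengths $y$ with $N^{0.99}+x^2/N\ll y\ll x$,*

$$\frac1y\,|\{j: x<d_{\rm in}(j)\le x+y\}|=(1+o(1))\,\frac n{x^2}.$$

## 5. Conclusions

Under the assumptions of Theorem 1, the exponent 2 comes from two facts. The energy range is too small for the transient to affect the large degrees. After the transient, almost all $n$ units must still enter the set of the $j$ best neurons, for $j\ll N^{0.01}$, and each enters at a uniformly chosen point.

Conditions (a)–(c) are used only to obtain (7). The main question left open is whether (7) holds when every neuron starts with the same positive charge. While a large fraction of the neurons is charged, the terms $e_j^\pm$ in (3) are as large as a typical support, and the network resembles a Sherrington–Kirkpatrick spin glass. That model has strongly stable local minima, see (Huang and Sellke, 2025) and the references there. We therefore do not expect (5) to hold for all configurations, and a proof for this start will probably have to show that the dynamics avoids such traps. Extending the power law to all degrees $1\ll x\ll N$ would also require a finer study of the transient.
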